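# Quasi-Stationary Laws and Type-Invariant Long-Run Inferences for Irreducible Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on expected hitting times and hitting probabilities do not depend on whether an imprecise Markov chain is read as a set of homogeneous chains or as a set of history-dependent processes. We ask which long-run inferences share this invariance for all closed convex sets of irreducible transition matrices with separately specified rows. A long-run inference is a bounded, measurable, shift-invariant function of marks attached to the transitions, and its *profile* lists its value on each finite irreducible chain. We determine exactly which continuous profiles belong to an invariant inference: those whose sub- and supergradients at positive matrices are all differentials of quasi-stationary expectations. The criterion admits every continuous function of a quasi-stationary law with positive weights, and the large-deviation free energy of every concave Lipschitz function of the mark frequencies. We also prove that, on positive chains, an invariant inference with a continuous profile depends on nothing but the quasi-stationary laws of the marks.

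## 1. Introduction

A Markov chain describes the evolution of a system by a transition matrix. When this matrix is only known to lie in a set $\mathcal T$, one speaks of an *imprecise Markov chain*, and inferences take the form of lower and upper expectations. There are several types of such models. One can admit only the homogeneous chains with a matrix in $\mathcal T$. One can admit every process whose transition probabilities are taken from $\mathcal T$, in a way that may depend on the whole history. One can also use game-theoretic probability.

The types usually give different bounds. Krak, T'Joens and De Bock [1] proved that they agree on expected hitting times and hitting probabilities when $\mathcal T$ is closed, convex and has separately specified rows. Current work on these inferences still rests on that theorem [4]. T'Joens and De Bock [2] found a similar agreement for limit time averages, under an ergodicity condition. This raises a general question: *for which inferences does the type not matter, and why?*

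We study this question for long-run inferences, which are unaffected by any finite part of the path. The transitions emit marks from a finite alphabet, and an inference is a function of the mark sequence, so that it makes sense on every state space. Under an irreducible chain $T$, a long-run inference has an almost sure value $\Phi(T)$. We assume that this *profile* $\Phi$ is continuous in $T$, and we consider sets $\mathcal T$ as in [1] whose members are irreducible.

The answer involves quasi-stationary laws. Let the process survive each mark $c$ with probability $\beta(c)$, and let $q_\beta(T)$ be the law of the next mark after a long survival. Our first main result, Theorem 9, says that $\Phi$ is the profile of some invariant inference if and only if each of its sub- and supergradients at a positive matrix is the differential of $\xi\cdot q_\beta$, for some vectors $\beta$ and $\xi$. These vectors may vary with the matrix, but their length is the size of the alphabet, however large the state space. Such differentials are governed by the system

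$$v(x)=\sum_{c,y}T(x,c,y)\bigl(r(c)+\beta(c)v(y)\bigr),$$

which has the form of the systems for hitting times and probabilities. So this form is forced, to first order, by invariance itself.

Our second main result, Theorem 12, is global. On a class of chains that includes the positive ones, an invariant inference with a continuous profile is a continuous function of the map $\beta\mapsto q_\beta(T)$.

The closest earlier work that we know of concerns payoffs with optimal *deterministic* stationary policies in Markov decision processes. Gimbert [5] gave a sufficient condition for shift-invariant payoffs, extended to games in [6]. Zielonka [7] gave an exact criterion in terms of bandit problems. Kozachinskiy [8] showed that the only examples that are continuous functions of the path are discounted sums with mark-dependent discount factors.

Convex sets correspond instead to *randomised* stationary policies. The bounds then need not be attained at extreme points, and more inferences are invariant. Two special cases of our sufficient condition are classical in substance: matching frequencies by a stationary policy [9], and optimising a Perron root [10]. Quasi-stationary laws go back to [11], and were studied for imprecise chains in [12]. We are not aware of an earlier characterisation in the convex setting.

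The longer proofs are collected in the appendices.

## 2. Preliminaries

Fix a finite set $\mathcal C$ of at least two *marks*, and let $\Delta$ be the set of probability vectors on $\mathcal C$. All state spaces are finite. A dot denotes the scalar product, $\|\cdot\|$ the Euclidean norm, and $\rho$ the spectral radius.

### 2.1. Marked Imprecise Markov Chains

A *marked transition matrix* $T$ on a state space $\mathcal X$ assigns to each $x\in\mathcal X$ a probability vector $T(x)=T(x,\cdot,\cdot)$ on $\mathcal C\times\mathcal X$, called a row. Here $T(x,c,y)$ is the probability of emitting $c$ and moving to $y$. We write $T_c$ for the square matrix $T(\cdot,c,\cdot)$.

We call $T$ *irreducible* if $\sum_cT_c$ is irreducible, and *positive* if every $T(x,c,y)>0$. The matrix with uniform rows is denoted by $J$. For $\nu\in\Delta$, the matrix $I_\nu$ emits a mark with law $\nu$ and leaves the state unchanged.

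A *model* is a set $\mathcal T=\prod_x\mathcal T_x$, where each $\mathcal T_x$ is a non-empty closed convex set of rows. It is *irreducible* if all its members are. The setting of [1] is the case where the mark records whether the current state lies in a target set.

A process $(X_0,Y_0,X_1,Y_1,\dots)$ of states and marks is *compatible* with $\mathcal T$ if the conditional law of $(Y_n,X_{n+1})$, given the history up to $X_n$, almost surely lies in $\mathcal T_{X_n}$. By convexity, mixtures of compatible processes are compatible. For the same reason, it is enough to verify the condition given any larger amount of information.

We write $\overline{\mathbb E}{}^{\mathrm I}_{\mathcal T}$ for the supremum of the expectations over all compatible processes, and $\overline{\mathbb E}{}^{\mathrm H}_{\mathcal T}$ for the supremum over the homogeneous chains with a matrix in $\mathcal T$. On bounded Borel functions, the game-theoretic upper expectation equals $\overline{\mathbb E}{}^{\mathrm I}_{\mathcal T}$ [3], so we need not treat it separately.

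An irreducible matrix, started in its stationary distribution, induces a law on mark sequences. We call it the *stationary mark law*. Different matrices can have the same one, as is familiar from the identification of hidden Markov chains [13].

**Lemma 1.** *Let $T$ and $S$ be irreducible, possibly on different state spaces. If a real matrix $D$ satisfies $D\mathbf 1=\mathbf 1$ and $DS_c=T_cD$ for all $c$, then $T$ and $S$ have the same stationary mark law.*

**Proof.** Let $\sigma$ be stationary for $T$. Then $\sigma D$ sums to one and is fixed by $\sum_cS_c$, so it is the stationary distribution of $S$. Moreover, $\sigma DS_{c_0}\cdots S_{c_k}\mathbf 1=\sigma T_{c_0}\cdots T_{c_k}\mathbf 1$. ∎

### 2.2. Long-Run Inferences and Their Profiles

A *long-run inference* is a bounded Borel function $f$ on $\mathcal C^{\mathbb N_0}$ that is unchanged when the first mark is deleted. It is *upper invariant* if

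$$\overline{\mathbb E}{}^{\mathrm I}_{\mathcal T}[f\mid X_0=x]=\overline{\mathbb E}{}^{\mathrm H}_{\mathcal T}[f\mid X_0=x]$$

for every irreducible model $\mathcal T$ and every state $x$. It is *invariant* if both $f$ and $-f$ are upper invariant, so that the lower expectations agree as well.

Under an irreducible $T$, the function $x\mapsto\mathbb E[f\mid X_0=x]$ is harmonic, hence equal to a constant $\Phi(T)$. By Lévy's zero–one law, $f=\Phi(T)$ almost surely. We call $\Phi$ the profile of $f$.

In general, a *profile* is any bounded real function of irreducible matrices, on all state spaces, that depends only on the stationary mark law. It is *continuous* if it is continuous on the irreducible matrices over each fixed state space. For example, the limiting frequency of any finite pattern of marks gives a continuous profile.

A *direction* is an array $\delta(x,c,y)$ whose rows sum to zero. A linear functional $G$ on directions is a *supergradient* of $\Phi$ at a positive matrix $T$ if

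$$\Phi(T+\delta)\le\Phi(T)+G(\delta)+o(\|\delta\|).$$

*Subgradients* are defined by the reverse inequality. Where $\Phi$ is differentiable, both reduce to its differential.

For $\lambda:\mathcal X\to\mathbb R$ and $g:\mathcal C\times\mathcal X\to\mathbb R$, we put

$$(\lambda\otimes g)(\delta):=\sum_x\lambda(x)\,\delta(x)\cdot g .$$

Adding a constant to $g$ does not change this functional.

### 2.3. Quasi-Stationary Laws

A *weight* is a non-zero vector $\beta\ge0$ on $\mathcal C$. Put $T_\beta:=\sum_c\beta(c)T_c$. Suppose that $\rho(T_\beta)$ is an algebraically simple eigenvalue, and let $\lambda$ be its left eigenvector, normalised to a probability vector. The *quasi-stationary law* of the marks is

$$q_\beta(T)(c):=\lambda T_c\mathbf 1 .$$

It is defined, in particular, when $T$ is positive, and when $T$ is irreducible and $\beta$ is strictly positive. It is smooth in $(T,\beta)$ wherever it is defined, and does not change when $\beta$ is rescaled. Moreover, $\rho(T_\beta)=\beta\cdot q_\beta(T)$. For constant $\beta$, it is the vector of limiting mark frequencies.

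A *quasi-stationary differential* at a positive $T$ is the differential at $T$ of the map $T'\mapsto\xi\cdot q_\beta(T')$, for some weight $\beta$ and some $\xi\in\mathbb R^{\mathcal C}$. Such a differential has the following explicit form.

**Lemma 2.** *A functional is a quasi-stationary differential at a positive $T$ if and only if it equals $\lambda\otimes g$, where $\lambda$ is a probability vector and*

$$\lambda T_\beta=\lambda,\qquad g(c,y)=r(c)+\beta(c)v(y),\qquad v(x)=T(x)\cdot g\tag{1}$$

*for some weight $\beta$, some $r\in\mathbb R^{\mathcal C}$ and some $v\in\mathbb R^{\mathcal X}$.*

The last two equations in (1) form the system displayed in the introduction. For a target set $A$, that system describes expected hitting times when $r=\beta=\mathbb I_{A^c}$, and hitting probabilities when $r=\mathbb I_A$ and $\beta=\mathbb I_{A^c}$.

## 3. Characterisation of the Invariant Profiles

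Throughout this section, $\Phi$ is a continuous profile. We approach invariance through processes with finite memory.

An irreducible matrix $S$ on a space $\tilde{\mathcal X}$ is an *extension* of a model $\mathcal T$ on $\mathcal X$ if there is a map $\pi:\tilde{\mathcal X}\to\mathcal X$ such that each row $S(s)$ projects, under $(c,s')\mapsto(c,\pi(s'))$, to an element of $\mathcal T_{\pi(s)}$. Consider the property

$$\Phi(S)\le\max_{\mathcal T}\Phi\quad\text{for every irreducible model $\mathcal T$ and every extension $S$ of $\mathcal T$.}\tag{E}$$

### 3.1. Necessary Conditions

**Lemma 3.** *If $\Phi$ is the profile of an upper invariant inference, then (E) holds.*

**Proof.** Run $S$ from any state and project its states by $\pi$. The resulting process is compatible with $\mathcal T$, and gives the inference the expectation $\Phi(S)$. ∎

The next step shows that two states can never disagree about whether a perturbation is favourable. Comparing one choice after two histories is an idea that we take from the prefix-monotonicity argument in [8]. We apply it to a small fraction of the visits to each state.

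**Lemma 4.** *Assume (E), and let $G$ be a supergradient at a positive $T$. Then $G=\lambda\otimes g$ for some probability vector $\lambda$. Moreover, with $g_c:=g(c,\cdot)$ and $v:=\sum_cT_cg_c$,*

$$\lambda(x)\,v-\sum_c(\lambda T_c)(x)\,g_c\quad\text{is a constant vector for every $x$.}\tag{2}$$

**Proof.** Write $G(\delta)=\sum_x\delta(x)\cdot g^x$. Suppose that there are states $x,x'$ and a zero-sum vector $z$ with

$$z\cdot g^x<0<z\cdot g^{x'}.$$

Let $u$ be the uniform row, and scale $z$ so that $u+z$ is positive.

For small $\kappa>0$, we build a model with one extra state $s$. A transition first draws $(c,y)\in\mathcal C\times\mathcal X$. If $y\in\{x,x'\}$, it is then diverted to $s$ with probability $\kappa$. The laws of the first draw are:

- at $x$, the law $(T(x)-\kappa u)/(1-\kappa)$;
- at $x'$, the law $(T(x')-\kappa(u+z))/(1-\kappa)$;
- at $s$, any law $u+tz$ with $t\in[0,1]$;
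- at the other states, the rows of $T$.

All matrices of this model are positive. Apply Lemma 1 with $D$ the matrix of the diversion. The member with parameter $t$ then has the stationary mark law of $T+\kappa\delta_t$, where $\delta_t(x)=tz$, $\delta_t(x')=-(1-t)z$, and the other rows of $\delta_t$ vanish.

Now split $s$ in two. Use $u$ after a diversion from $x$, and $u+z$ after a diversion from $x'$. This is an extension of the model, and it has the stationary mark law of $T$. So (E) gives $\Phi(T)\le\max_t\Phi(T+\kappa\delta_t)$. Since $\max_tG(\delta_t)<0$, this is impossible for small $\kappa$.

Hence no such $z$ exists. Modulo constants, any two non-zero $g^x$ are therefore positive multiples of each other. This gives $G=\lambda\otimes g$.

For (2), let $B$ be a square matrix with $B\mathbf 1=0$. For small $|t|$, the matrices $(I+tB)T_c(I+tB)^{-1}$ form a positive marked matrix. By Lemma 1, $\Phi$ is constant along this curve, so $G$ vanishes on its tangent:

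$$\lambda Bv-\sum_c\lambda T_cBg_c=0.$$

Taking $B$ with an arbitrary zero-sum row at $x$, and zeros elsewhere, gives (2). ∎

Identity (2) becomes decisive when the state records the last mark, because only one term of the sum then survives. Transferring a supergradient to such a presentation of the chain yields the following result.

**Proposition 5.** *If (E) holds, then every supergradient of $\Phi$ at a positive matrix is a quasi-stationary differential.*

### 3.2. Sufficient Conditions

To pass from supergradients to global inequalities, we use a variant of the multidirectional mean value inequality of Clarke and Ledyaev [15].

**Lemma 6.** *Let $K$ be a compact convex subset of a Euclidean space, and let $S(t,k)$ be a polynomial map from $[a,b]\times K$ to the positive matrices. Suppose that*

$$\max_k\Phi(S(b,k))<\max_k\Phi(S(a,k)).$$

*Then for every $\epsilon>0$ there are $(t,k)$, a positive matrix within $\epsilon$ of $S(t,k)$, and a supergradient $G$ at that matrix, such that*

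$$G(\partial_tS(t,k))<0,\qquad G\bigl(\partial_kS(t,k)[k'-k]\bigr)\le0\quad\text{for all }k'\in K.$$

**Lemma 7.** *If every supergradient of $\Phi$ at a positive matrix is a quasi-stationary differential, then (E) holds.*

**Proof.** Let $S$ extend the irreducible model $\mathcal T$ through $\pi$. The image of $\pi$ is closed under some member of $\mathcal T$, so $\pi$ is onto.

Let $K$ consist of the matrices $V$ on $\tilde{\mathcal X}$ that use a single row on each fibre of $\pi$, this row being a convex combination of the rows of $S$ on that fibre. Each $V\in K$ projects to a member of $\mathcal T$. Write $V^\eta:=(1-\eta)V+\eta J$. By Lemma 1, $\Phi$ takes the same value on $V^\eta$ and on its projection, and the latter lies within $O(\eta)$ of $\mathcal T$.

Suppose that $\Phi(S)>\max_{\mathcal T}\Phi$. By continuity, for small $\eta>0$ and then small $a>0$,

$$\max_{V\in K}\Phi(V^\eta)<\max_{V\in K}\Phi\bigl((1-a)S^\eta+aV^\eta\bigr).$$

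Apply Lemma 6 to $(1-t)S^\eta+tV^\eta$ on $[a,1]\times K$. We obtain $V\in K$ and a supergradient $G$ with $G(V-S)<0$ and $G(V'-V)\le0$ for all $V'\in K$. Thus $G(V'-S)<0$ for all $V'\in K$.

By Lemma 2, however, $G=\lambda\otimes g$ with $\lambda\ge0$. Let $V'$ use, on each fibre, a row of $S$ from that fibre whose scalar product with $g$ is largest. Then $G(V'-S)\ge0$, a contradiction. ∎

It remains to deal with unbounded memory. Let $\mathcal M(\mathcal T)$ be the set of laws of $(Y_0,Y_1,\dots)$ under compatible processes with arbitrary initial distributions. Compatibility is a closed convex condition on cylinder probabilities, so $\mathcal M(\mathcal T)$ is convex and weakly compact.

For a probability vector $\alpha$ and $\eta\in(0,1)$, define the *restarted* matrix

$$T_{\eta,\alpha}(x,c,y):=(1-\eta)T(x,c,y)+\eta\,(T_c\mathbf 1)(x)\,\alpha(y).$$

If $\mathcal T$ is an irreducible model, then so is $\mathcal T_{\eta,\alpha}:=\{T_{\eta,\alpha}:T\in\mathcal T\}$. An arbitrarily small restart probability lets us replace unbounded memory by finite memory, in two models at once. The proof uses invariant polytopes in the manner of Heller [14].

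**Lemma 8.** *Let $\mathcal T$ and $\mathcal T'$ be irreducible models with $\mathcal M(\mathcal T)\cap\mathcal M(\mathcal T')\neq\emptyset$. Then there are $\alpha,\alpha'$ such that, for every $\eta\in(0,1)$, the models $\mathcal T_{\eta,\alpha}$ and $\mathcal T'_{\eta,\alpha'}$ have extensions with the same stationary mark law.*

We can now prove the first main result.

**Theorem 9.** *For a continuous profile $\Phi$, the following are equivalent:*

1. *$\Phi$ is the profile of an upper invariant long-run inference;*
2. *$\Phi$ satisfies (E);*
3. *every supergradient of $\Phi$ at a positive matrix, on any state space, is a quasi-stationary differential.*

*Moreover, $\Phi$ is the profile of an invariant long-run inference if and only if all its supergradients and subgradients at positive matrices are quasi-stationary differentials.*

**Proof.** Lemma 3 gives $1\Rightarrow2$. Proposition 5 and Lemma 7 give $2\Leftrightarrow3$. Quasi-stationary differentials are closed under negation, so applying these results to $-\Phi$ proves the necessity in the last statement.

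Now assume (E). Say that a model $\mathcal T$ *explains* a mark sequence $w$ if every weak limit point of the empirical measures of the shifts of $w$ lies in $\mathcal M(\mathcal T)$. This is a shift-invariant Borel condition on $w$.

A model almost surely explains the marks of any process that is compatible with it. To see this, let $P_i\in\mathcal M(\mathcal T)$ be the conditional law of $(Y_i,Y_{i+1},\dots)$ given the history up to $X_i$. For a word $u$ of length $k$, the variables

$$\mathbb I\{Y_i\cdots Y_{i+k-1}=u\}-P_i(u)$$

form bounded martingale differences along each residue class modulo $k$. Their averages therefore tend to zero almost surely. So the empirical measures have the same limit points as $\frac1n\sum_{i<n}P_i$, and these lie in $\mathcal M(\mathcal T)$.

Call a model *rational* if its state space is some $\{1,\dots,n\}$ and its row sets are polytopes with rational vertices. Define

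$$f(w):=\inf\Bigl\{\max_{\mathcal T}\Phi:\ \mathcal T\text{ is a rational irreducible model that explains }w\Bigr\}.$$

The one-state model with row set $\Delta$ explains every sequence, and there are countably many rational models. Hence $f$ is a long-run inference.

Every irreducible model is contained in rational irreducible models arbitrarily close to it. By continuity of $\Phi$,

$$f\le\max_{\mathcal T}\Phi\quad\text{almost surely, under every process compatible with }\mathcal T.\tag{3}$$

For lower bounds, suppose that irreducible models $\mathcal T$ and $\mathcal T'$ explain a common sequence. Then $\mathcal M(\mathcal T)$ meets $\mathcal M(\mathcal T')$. Let $S$ and $S'$ be the extensions given by Lemma 8. By (E),

$$\Phi(S')=\Phi(S)\le\max_{\mathcal T_{\eta,\alpha}}\Phi.\tag{4}$$

If $\mathcal T'=\{U\}$, then $\Phi(S')=\Phi(U_{\eta,\alpha'})$ by Lemma 1. Letting $\eta\to0$ in (4) gives $\Phi(U)\le\max_{\mathcal T}\Phi$. Hence $f\ge\Phi(U)$ on every sequence that $\{U\}$ explains. Together with (3), this shows that $f$ has profile $\Phi$ and is upper invariant.

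Finally, suppose that the subgradients are quasi-stationary differentials too. Then $-\Phi$ satisfies (E) by Lemma 7. So, for any $\mathcal T'$, the value $\Phi(S')$ is at least the minimum of $\Phi$ over $\mathcal T'_{\eta,\alpha'}$. Letting $\eta\to0$ in (4) gives $\min_{\mathcal T'}\Phi\le\max_{\mathcal T}\Phi$. Hence $f\ge\min_{\mathcal T'}\Phi$ almost surely under every process compatible with $\mathcal T'$, and $f$ is invariant. ∎

For smooth profiles, the distinction between the two bounds disappears.

**Corollary 10.** *Let $\Phi$ be a continuous profile that is differentiable at all positive matrices. The following are equivalent:*

1. *$\Phi$ belongs to an upper invariant inference;*
2. *$\Phi$ belongs to an invariant inference;*
3. *its differential at every positive matrix is a quasi-stationary differential.*

**Proof.** At a positive matrix, the differential is the only supergradient and the only subgradient. ∎

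This also shows where the non-linear systems of [1] come from. Suppose that such an invariant profile is maximised over $\mathcal T$ at a positive matrix, with non-zero differential $\lambda\otimes g$ as in (1). Then $\lambda>0$, so first-order optimality holds row by row:

$$v(x)=\max_{p\in\mathcal T_x}\sum_{c,y}p(c,y)\bigl(r(c)+\beta(c)v(y)\bigr).$$

## 4. Consequences of the Characterisation

### 4.1. Families of Invariant Inferences

Let $L_n\in\Delta$ be the vector of frequencies of the first $n$ marks.

**Proposition 11.**

1. *If $\beta$ is strictly positive and $\psi:\Delta\to\mathbb R$ is continuous, then $\psi(q_\beta(T))$ is the profile of an invariant inference.*
2. *If $B$ is a compact set of strictly positive weights and $\psi$ is continuous on $B\times\Delta$, then $\max_{\beta\in B}\psi(\beta,q_\beta(T))$ is the profile of an upper invariant inference.*
3. *If $H:\Delta\to\mathbb R$ is concave and Lipschitz, then*
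$$\Phi_H(T):=\lim_{n\to\infty}\frac1n\log\mathbb E_T\bigl[e^{nH(L_n)}\bigr]$$
*is the profile of an invariant inference.*

These inferences need not have deterministic optimal policies. Take $H(m)=-\|m-m_0\|$, with $m_0$ in the interior of $\Delta$. In the one-state model with row set $\Delta$, the only maximiser of $\Phi_H$ is the interior point $m_0$.

### 4.2. What an Invariant Inference Can Distinguish

Call an irreducible $T$ *tame* if every row gives every mark positive probability, and $\rho(T_\beta)$ is algebraically simple for every weight $\beta$. Positive matrices are tame. So is an ordinary positive transition matrix whose mark is a function, onto $\mathcal C$, of the state that is entered.

Our second main result compares tame chains on unrelated state spaces.

**Theorem 12.** *Let $\Phi$ be the continuous profile of an upper invariant inference. Let $U$ and $V$ be tame, and let $\epsilon\in[0,1)$. If $q_\beta(U)\ge(1-\epsilon)q_\beta(V)$ coordinatewise for every weight $\beta$, then*

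$$\Phi(U)\le\max_{\nu\in\Delta}\Phi\bigl((1-\epsilon)V+\epsilon I_\nu\bigr).$$

The proof rests on *interleaving*. For tame $U,V$ and numbers $a,b>0$, $w\ge0$ with sum one, put

$$S_c:=a\,U_c\otimes I+b\,I\otimes V_c+w\,\nu(c)I,\tag{5}$$

where $\otimes$ is now the Kronecker product. At each step, this chain advances $U$, advances $V$, or emits an independent mark.

The eigenvalues of $S_\beta$ are $a\mu+b\mu'+w\,\beta\cdot\nu$, where $\mu$ and $\mu'$ range over the eigenvalues of $U_\beta$ and $V_\beta$. So the one with largest real part is simple, and $S$ is tame. The corresponding left eigenvector is the product of those of $U_\beta$ and $V_\beta$. Consequently,

$$q_\beta(S)=a\,q_\beta(U)+b\,q_\beta(V)+w\,\nu\quad\text{for every weight }\beta.\tag{6}$$

**Corollary 13.** *Two tame chains have the same value under every invariant inference with a continuous profile if and only if they have the same quasi-stationary laws for all weights. Moreover, if $\Phi$ is such a profile, $U_n$ and $V$ are tame, and $q_\beta(U_n)\to q_\beta(V)$ uniformly in $\beta$, then $\Phi(U_n)\to\Phi(V)$. The state spaces of the $U_n$ may grow.*

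**Proof.** The coordinates of $q_\beta(V)$ are bounded away from zero. For the convergence statement, we may therefore apply Theorem 12 to $\Phi$ and $-\Phi$ with $\epsilon_n\to0$. This also gives the "if" part. The "only if" part follows from Proposition 11(1) and continuity in $\beta$. ∎

By (6), such an inference cannot distinguish a tame chain from a random interleaving of two independent copies of it. This is a simple test for non-invariance. For instance, a fair interleaving halves the covariance of consecutive marks, so the limiting frequency of a two-letter pattern is not invariant.

With two marks, $q_\beta$ is determined by $\rho(T_\beta)=\beta\cdot q_\beta$ for non-constant $\beta$, and by continuity for constant $\beta$. On tame chains, an invariant inference with a continuous profile then depends only on the large-deviation rate function of the mark frequency.

Finally, only a few quantities can be invariant together.

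**Corollary 14.** *Let $\Phi_1,\dots,\Phi_k$ be continuous profiles whose linear combinations all belong to upper invariant inferences. At a positive matrix where they are differentiable, their differentials span a space of dimension at most $|\mathcal C|-1$. The coordinates of $q_\beta$, for strictly positive $\beta$, attain this bound.*

**Proof.** By Theorem 9, each $G$ in the span is the differential of some $\xi\cdot q_\beta$. We have

$$q_\beta\bigl((1-t)T+tI_\nu\bigr)=(1-t)q_\beta(T)+t\nu,\tag{7}$$

because this perturbation does not change the left eigenvector. Hence $G(I_\nu-I_{\nu'})=\xi\cdot(\nu-\nu')$.

Restriction to the $(|\mathcal C|-1)$-dimensional space spanned by the directions $I_\nu-I_{\nu'}$ is a linear map. If it sends $G$ to zero, then $\xi$ is constant and $G=0$. This proves the bound. It is attained by (7) and Proposition 11(1). ∎

## 5. Summary and Discussion

We have characterised the continuous profiles of long-run inferences whose bounds do not depend on the type of an irreducible imprecise Markov chain. Locally, they behave like quasi-stationary expectations, and are governed by a system of the same form as those for hitting times and probabilities. On tame chains, the quasi-stationary laws contain exactly the information that these inferences can detect.

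The scope is limited in four ways.

- **Profiles rather than path functions.** Two inferences with the same profile can differ on paths produced by history-dependent processes. Theorem 9 constructs an invariant one, and does not say that all of them are invariant.
- **Irreducibility.** Sufficiency is proved for irreducible models. The necessary conditions apply all the more to inferences that are invariant for every model.
- **Continuity.** This assumption excludes events such as seeing a mark infinitely often.
- **Marks on transitions.** The necessary conditions use marked transitions. Requiring invariance only when the marks are functions of the state is a weaker demand.

It would be useful to extend sufficiency to reducible models, where long-run values interact with the hitting probabilities of [1]. We also leave open whether all solutions of the criterion in Theorem 9 can be listed in a closed form like that of Proposition 11.

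## Appendix A. Proofs for Section 2

**Proof of Lemma 2.** Assume (1). Since $T_\beta$ is a positive matrix, $\lambda$ is its Perron vector and $\rho(T_\beta)=1$.

Let $T'=T+\delta$ be positive. Write $\lambda'$ and $\rho'$ for the Perron vector and root of $T'_\beta$, and $q'=q_\beta(T')$. Then

$$(\lambda'\otimes g)(\delta)=\sum_x\lambda'(x)\bigl(T'(x)\cdot g-v(x)\bigr)=r\cdot q'+(\rho'-1)\,\lambda'\cdot v .$$

Recall that $\rho'=\beta\cdot q'$, and differentiate at $\delta=0$. This shows that $\lambda\otimes g$ is the differential of $\xi\cdot q_\beta$ with

$$\xi=r+(\lambda\cdot v)\beta.\tag{8}$$

Conversely, let $\beta$ and $\xi$ be given. Rescale $\beta$ so that $\rho(T_\beta)=1$, and let $\lambda$ be the left Perron vector. Put $q=q_\beta(T)$ and $r=\xi-(\xi\cdot q)\beta$. The vector $R:=\sum_cr(c)T_c\mathbf 1$ satisfies $\lambda\cdot R=r\cdot q=0$. Hence $(I-T_\beta)v=R$ has a solution. Adding a multiple of the right Perron vector, we arrange that $\lambda\cdot v=\xi\cdot q$. Then (1) and (8) hold. ∎

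## Appendix B. Proofs for Section 3

**Proof of Proposition 5.** Let $G$ be a supergradient at a positive $T$. We may assume that $G\neq0$, since the zero functional corresponds to $\xi=0$. Put $d=|\mathcal C|$.

*Step 1: a larger presentation.* For $j\in\mathcal C$, let

$$z_j(c,y):=\frac{\tau}{|\mathcal X|}\Bigl(\mathbb I\{c=j\}-\frac1d\Bigr).$$

Here $\tau>0$ is so small that all $T'(x)+z_j$ are positive for $T'$ near $T$. Each $z_j$ sums to zero, and $\sum_jz_j=0$.

Define a matrix $\iota(T')$ on the states $(c,x,j)\in\mathcal C\times\mathcal X\times\mathcal C$ as follows. From $(c,x,j)$, draw $(c',y)$ from $T'(x)+z_j$, draw $j'$ uniformly, emit $c'$, and move to $(c',y,j')$.

The map $\iota$ is affine, and we denote its linear part by $\iota_0$. The matrix $\iota(T')$ is irreducible. Its first coordinate has no influence on the future, and its third coordinate is drawn afresh and averages out. Hence $\Phi(\iota(T'))=\Phi(T')$.

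*Step 2: transferring the supergradient.* Fix $\epsilon>0$. Choose a closed ball $B$ around $T$, of radius at most $\epsilon$, on which $T$ is the unique maximiser of

$$\Phi(T')-G(T'-T)-\epsilon\|T'-T\|.$$

Put $\iota^\eta=(1-\eta)\iota+\eta J$. As $\eta\to0$, we have $\Phi\circ\iota^\eta\to\Phi$ uniformly on $B$. So, for some $\eta\in(0,\epsilon)$, all maximisers remain in the interior of $B$ when $\Phi$ is replaced by $\Phi\circ\iota^\eta$.

Now maximise

$$\Phi(S)-N\|S-\iota^\eta(T')\|^2-G(T'-T)-\epsilon\|T'-T\|.$$

Here $T'$ ranges over $B$, and $S$ over a compact neighbourhood of $\iota^\eta(B)$ that consists of positive matrices. As $N\to\infty$, the distance $\|S-\iota^\eta(T')\|$ at a maximiser tends to zero, and the limit points of $T'$ are among the maximisers just discussed. So for large $N$ the maximiser is interior in both variables.

Optimality in $S$ shows that $\tilde G(\delta):=2N(S-\iota^\eta(T'))\cdot\delta$ is a supergradient at $S$. Optimality in $T'$ gives $\|(1-\eta)\tilde G\circ\iota_0-G\|\le\epsilon$.

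Letting $\epsilon\to0$, we obtain positive matrices $S_n\to\iota(T)$ and supergradients $G_n\ne0$ at $S_n$ such that

$$G_n\circ\iota_0\to G.\tag{9}$$

By Lemma 4, $G_n=\kappa_n\,\lambda_n\otimes g_n$, where $\kappa_n>0$, $\lambda_n$ is a probability vector, and $g_n$ has sum zero and norm one. Pass to a subsequence along which $\lambda_n\to\lambda$ and $g_n\to g$. Then $g$ is non-constant. Identity (2) passes to the limit, so it holds for $\lambda$, $g$ and $S:=\iota(T)$, with $v=\sum_cS_cg_c$.

*Step 3: identifying the limit.* Write $[\,\cdot\,]$ for the class of a vector modulo constants. Let $s$ be a state with first coordinate $c$. Then $(\lambda S_c)(s)>0$, and $(\lambda S_{c'})(s)=0$ for $c'\ne c$. So (2) reads

$$\lambda(s)[v]=(\lambda S_c)(s)[g_c].\tag{10}$$

If $v$ were constant, then each $g_c$ would be a constant $r(c)$. We would have $v(c,x,j)-v(c,x,j')=\tau(r(j)-r(j'))$. So $r$, and therefore $g$, would be constant, which is false.

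Thus $[v]\ne0$. By (10), the ratio $\beta(c):=\lambda(s)/(\lambda S_c)(s)\ge0$ depends only on $c$, and

$$\lambda=\lambda S_\beta,\qquad g_c=r(c)+\beta(c)v$$

for some $r\in\mathbb R^{\mathcal C}$. In particular, $\beta\ne0$.

*Step 4: returning to $T$.* Since $\lambda=\lambda S_\beta$, the value $\lambda(c,x,j)$ does not depend on $j$. Hence $\bar\lambda(x):=\sum_{c,j}\lambda(c,x,j)$ satisfies $\bar\lambda T_\beta=\bar\lambda$.

The value $v(c,x,j)$ does not depend on $c$. Let $\bar v(x)$ be its average over $j$, and put $\bar g(c,y):=r(c)+\beta(c)\bar v(y)$. Then

$$v(c,x,j)=(T(x)+z_j)\cdot\bar g,\qquad\bar v(x)=T(x)\cdot\bar g .$$

The first equality shows that $\bar g$ is non-constant. By the second and Lemma 2,

$$(\lambda\otimes g)\circ\iota_0=\bar\lambda\otimes\bar g$$

is a non-zero quasi-stationary differential at $T$. It now follows from (9) that $\kappa_n$ converges, and that $G$ is a multiple of $\bar\lambda\otimes\bar g$. ∎

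**Proof of Lemma 6.** Choose $\gamma>0$ with

$$\max_k\Phi(S(b,k))+\gamma b<\max_k\Phi(S(a,k))+\gamma a.$$

Maximise

$$\Phi(S')+\gamma t-N\|S'-S(t,k)\|^2$$

over $(t,k)\in[a,b]\times K$ and over $S'$ in a compact neighbourhood of the image of $S$ that consists of positive matrices.

At a maximiser, $\|S'-S(t,k)\|\to0$ as $N\to\infty$. So, for large $N$, the matrix $S'$ is interior and within $\epsilon$ of $S(t,k)$. Also $t<b$, by the choice of $\gamma$ and uniform continuity.

The functional $G(\delta):=2N(S'-S(t,k))\cdot\delta$ is a supergradient at $S'$. Increasing $t$ gives $\gamma+G(\partial_tS)\le0$. Moving $k$ towards $k'$ gives the other inequality. ∎

**Proof of Lemma 8.** Let $\mathcal K$ be the set of pairs $(\alpha,\alpha')$ of initial distributions from which processes compatible with $\mathcal T$ and $\mathcal T'$, respectively, can produce the same mark law. This set is non-empty, bounded and convex. Fix a point $k_*=(\alpha_*,\alpha'_*)$ in its relative interior. These will be the restart distributions.

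Take $(\alpha,\alpha')\in\mathcal K$, together with two such processes. Because the rows are separately specified, their first steps are given by matrices $T\in\mathcal T$ and $T'\in\mathcal T'$. These satisfy $\alpha T_c\mathbf 1=\alpha'T'_c\mathbf 1=:w_c$. If $w_c>0$, condition both processes on $Y_0=c$ and delete the first step. They remain compatible, and still have equal mark laws. Hence

$$(\alpha T_c,\alpha'T'_c)\in w_c\mathcal K,\tag{11}$$

which holds trivially when $w_c=0$.

The set $(1-\eta)\overline{\mathcal K}+\eta k_*$ is a compact subset of the relative interior of $\mathcal K$. It therefore lies in the convex hull of finitely many points $(\alpha_i,\alpha_i')\in\mathcal K$.

For each $i$, choose matrices as in (11), and let $R^i\in\mathcal T_{\eta,\alpha_*}$ and $R'^i\in\mathcal T'_{\eta,\alpha'_*}$ be their restarted versions. Then $(\alpha_iR^i_c,\alpha'_iR'^i_c)$ lies in $w_c((1-\eta)\mathcal K+\eta k_*)$. So there are numbers $W(i,c,j)\ge0$ with

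$$\alpha_iR^i_c=\sum_jW(i,c,j)\alpha_j,\qquad\alpha'_iR'^i_c=\sum_jW(i,c,j)\alpha'_j.\tag{12}$$

Summing over marks and states shows that $W$ is a marked transition matrix. Restrict it to one of its recurrent classes, with stationary distribution $\sigma$.

On the pairs $(i,x)$ with $i$ in this class and $\alpha_i(x)>0$, define

$$S\bigl((i,x),c,(j,y)\bigr):=R^i(x,c,y)\,\frac{W(i,c,j)\,\alpha_j(y)}{(\alpha_iR^i_c)(y)}.$$

The entry is zero if the denominator vanishes, in which case $R^i(x,c,y)=0$ too. By (12), each row of $S$ projects to $R^i(x)$. Moreover,

$$\sum_x\alpha_i(x)\,S\bigl((i,x),c,(j,y)\bigr)=W(i,c,j)\,\alpha_j(y).$$

It follows that $\sigma(i)\alpha_i(x)$ is stationary for $S$, and that it produces the stationary mark law of $W$.

That law is ergodic, and it is a mixture of the stationary mark laws of recurrent classes of $S$. Hence some recurrent class of $S$ has exactly this law. The restriction of $S$ to that class is an extension of $\mathcal T_{\eta,\alpha_*}$. The same construction, with the same $W$, applies to $\mathcal T'$. ∎

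## Appendix C. Proofs for Section 4

**Proof of Proposition 11.** Let $T$ be irreducible and started in its stationary distribution, and let $\beta$ be strictly positive. Put $Z_n:=\prod_{i<n}\beta(Y_i)$. By Perron–Frobenius theory, $\rho(T_\beta)=\lim_n(\mathbb EZ_n)^{1/n}$ and

$$q_\beta(T)(c)=\lim_{s\uparrow1/\rho(T_\beta)}\frac{\sum_ns^n\,\mathbb E[Z_n\mathbb I\{Y_n=c\}]}{\sum_ns^n\,\mathbb EZ_n}.$$

So both depend only on the stationary mark law. In particular, the functions in parts 1 and 2 are continuous profiles.

For part 1, identity (7) shows that $q_\beta$ is a submersion into $\Delta$ on the positive matrices. The profile is constant on its fibres. Every sub- or supergradient therefore vanishes on the kernel of the differential of $q_\beta$, and so is the differential of some $\xi\cdot q_\beta$. Theorem 9 applies.

For part 2, a supergradient of a maximum is a supergradient of any function that attains the maximum at that point. The argument for part 1 then applies.

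For part 3, put $h(r):=\max_m(H(m)-r\cdot m)$ and $P_T(r):=\log\rho(T_{e^r})$. Both are convex in $r$. Since $H$ is concave and Lipschitz, $H(m)=\min_{r\in B}(r\cdot m+h(r))$ for a sufficiently large closed ball $B$.

The vectors $L_n$ satisfy a large deviation principle whose rate function $P_T^*$ is the convex conjugate of $P_T$ [16, Sections 2.3 and 3.1]. Varadhan's lemma [16, Theorem 4.3.1] and the minimax theorem give

$$\Phi_H(T)=\max_{m\in\Delta}\bigl(H(m)-P_T^*(m)\bigr)=\min_{r\in B}\bigl(P_T(r)+h(r)\bigr).\tag{13}$$

Thus $\Phi_H$ is a continuous profile.

Let $T$ be positive, and suppose that $r$ and $r+z$ both attain the minimum in (13). Then $t\mapsto P_T(r+tz)$ is affine on $[0,1]$, and hence on $\mathbb R$ by analyticity. Since $T$ has a loop with every mark, the asymptotic slopes of this function are $\min z$ and $\max z$. So $z$ is constant.

All minimisers therefore give the same differential of $P_T(r)$ with respect to $T$. By Danskin's theorem, $\Phi_H$ is differentiable at $T$ with this differential. It is the differential of $\xi\cdot q_\beta$ for $\beta=e^r$ and $\xi=\beta/\rho(T_\beta)$. Corollary 10 applies. ∎

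**Proof of Theorem 12.** Fix small $\gamma>0$, and a smaller $\tau>0$ to be chosen below. We define $U_s$, $V_s$ and $t_s$ for $s\in[0,3]$ in three stages, each affine in $s$:

1. On $[0,1]$, $U_s=U$ and $t_s=\tau$, while $V_s$ moves from $J$ to $V$.
2. On $[1,2]$, $U_s=U$ and $V_s=V$, while $t_s$ moves from $\tau$ to $1-\tau$.
3. On $[2,3]$, $V_s=V$ and $t_s=1-\tau$, while $U_s$ moves from $U$ to $J$.

Put $e_s:=\tau+\gamma s$. For $\nu\in\Delta$, let $S(s,\nu)$ be the interleaving (5) of $U_s$, $V_s$ and $\nu$, with

$$a=(1-e_s)(1-t_s),\qquad b=(1-e_s)t_s(1-\epsilon),\qquad w=1-a-b>0.$$

All these matrices are tame. By (6),

$$q_\beta(S(s,\nu))=(1-e_s)\,p_s+e_s\nu,$$

where

$$p_s:=(1-t_s)\,q_\beta(U_s)+t_s\bigl((1-\epsilon)q_\beta(V_s)+\epsilon\nu\bigr).$$

We may take $\beta\in\Delta$. By tameness and compactness, there are constants $m,M>0$, independent of $\beta,s,\tau,\gamma$, with two properties. All coordinates of $q_\beta(U_s)$ and $q_\beta(V_s)$ are at least $m$. Their derivatives in $s$ have $\ell^1$-norm at most $M$.

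Choose $\tau$ with $M\tau<\gamma(1-\epsilon)m$. Suppose that $\xi$ and $\nu$ satisfy

$$\max\xi=0,\qquad\min\xi=-1,\qquad\xi\cdot\nu=0.\tag{14}$$

Then $-\xi\cdot p_s\ge(1-\epsilon)m$. In stages 1 and 3, we have $\xi\cdot\partial_sp_s\ge-M\tau$. In stage 2,

$$\xi\cdot\partial_sp_s=(1-2\tau)\,\xi\cdot\bigl((1-\epsilon)q_\beta(V)-q_\beta(U)\bigr)\ge0,$$

by the hypothesis and because $\xi\le0$. In every stage, therefore,

$$\partial_s\bigl(\xi\cdot q_\beta(S(s,\nu))\bigr)=-\gamma\,\xi\cdot p_s+(1-e_s)\,\xi\cdot\partial_sp_s>0.\tag{15}$$

We claim that $\max_\nu\Phi(S(s,\nu))$ is at least as large at the end of each stage as at its start. Suppose that this fails for some stage. By continuity, it also fails for the positive matrices $(1-\eta)S(s,\nu)+\eta J$ when $\eta$ is small.

Apply Lemma 6 to these matrices, with $\eta$ and the allowed distance tending to zero. By Theorem 9, the resulting supergradients are differentials of functions $\xi_n\cdot q_{\beta_n}$ with $\beta_n\in\Delta$. They are non-zero, so each $\xi_n$ is non-constant. Adding a constant to $\xi_n$ and multiplying it by a positive number preserves the inequalities of Lemma 6. We may thus assume that $\max\xi_n=0$ and $\min\xi_n=-1$.

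Pass to a subsequence along which all parameters converge. Since $q$ is smooth near tame matrices, the limit $(s,\nu,\beta,\xi)$ satisfies

$$\partial_s\bigl(\xi\cdot q_\beta(S(s,\nu))\bigr)\le0,\qquad w\,\xi\cdot(\nu'-\nu)\le0\quad\text{for all }\nu'\in\Delta.$$

The second inequality gives $\xi\cdot\nu=0$, so (14) holds. The first then contradicts (15). This proves the claim, and hence

$$\max_\nu\Phi(S(0,\nu))\le\max_\nu\Phi(S(3,\nu)).\tag{16}$$

At $s=0$, the second component is $J$, whose marks do not depend on its state. By Lemma 1, we may discard that component. What remains is a matrix on the state space of $U$, within $O(\tau)$ of $U$.

Likewise, at $s=3$ we may discard the first component. What remains is a matrix within $O(\tau+\gamma)$ of $(1-\epsilon)V+\epsilon I_\nu$.

Letting $\tau\to0$ and then $\gamma\to0$ in (16) proves the theorem. ∎
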